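# Necessary and Sufficient Conditions for the Consistent Estimation of a Regression Function in a Separable Banach Space When the Errors Are Correlated

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ subjects are each measured at $n$ points, with errors correlated within subjects. Holiday, Wehrly and Hart (1987) studied the best linear combination of the data, whose weights depend on the unknown regression function $g$. For Ornstein-Uhlenbeck correlation, fixed $m$ and smooth $g\ne0$, they showed that it is consistent exactly when the errors are uncorrelated.

We give a necessary and sufficient condition for the existence of a genuine estimator that is consistent at every $g$ in a given separable Banach space of continuous functions. The designs and the known, nonsingular covariance matrices are arbitrary. The condition is necessary for all estimators under normal errors, and sufficient under every error law. At a point, or in the uniform norm, it always yields a consistent linear estimator. For mean averaged squared error a nonlinear estimator may be indispensable.

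For an equally spaced design, a fixed continuous covariance and a space compactly embedded in $C[0,1]$, we also find the exact infimum, over all estimators, of the worst limiting risk under normal errors. Finally, an eigenvalue conjecture of Holiday, Wehrly and Hart is disproved in general and proved for correlation functions continuous away from the origin.

Key Words: Nonparametric regression; correlated data; consistency; linear estimation; Baire category; reproducing kernel.

## 1. INTRODUCTION

### 1.1 The Model

We observe

$$Y_s(x_{ni})=g(x_{ni})+\epsilon_{si},\qquad s=1,\dots,m,\quad i=1,\dots,n,\tag{1.1.1}$$

where $g$ is continuous and the $x_{ni}$ are distinct points of $[0,1]$. The error vectors of different subjects are uncorrelated. Each has mean zero and a known, nonsingular covariance matrix $\Sigma_n$. Unless we say otherwise, the design, $\Sigma_n$ and $m$ may vary with $n$ in any manner. The vector $\bar y$ of averages over subjects has covariance $V_n=\Sigma_n/m$.

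In the *normal model* the errors are jointly normal. The design is *equally spaced* if $x_{ni}=(i-1)/n$. The *Ornstein-Uhlenbeck model* has this design, fixed $m$, and within-subject covariances $\sigma^2\rho^{|x_{ni}-x_{nj}|}$ with $0<\rho<1$.

### 1.2 The Estimators

For a function $h$, let $\mathbf h$ be its vector of values at the design points, and put

$$|h|_n^2=\mathbf h'\mathbf h/n,\qquad q_n(h)^2=\mathbf h'V_n^{-1}\mathbf h .\tag{1.2.1}$$

An estimator is *linear* if it is a linear function of $\bar y$. The mean averaged squared error (MASE) of $\hat g$ is $E|\hat g-g|_n^2$. Holiday, Wehrly and Hart (1987), hereafter HWH, showed that the least MASE of $W\bar y$ over all matrices $W$ is

$$M_n(g)=|g|_n^2\big/\big(1+q_n(g)^2\big).\tag{1.2.2}$$

The minimizing $W$ depends on $g$, so we call $M_n(g)$ the *oracle risk*. Their main result, Theorem 2.4.1, concerns the Ornstein-Uhlenbeck model with $\rho=0$ adjoined. It states that for a nonzero $g\in C^2[0,1]$ the oracle risk tends to zero if and only if $\rho=0$. For other covariances they give sufficient conditions.

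### 1.3 The Problem

A statistician knows only that $g$ lies in some class $F$. We ask when a single estimator, linear or not, is consistent at every member of $F$. The theorem of HWH answers this when $F$ is the line spanned by one smooth function and the covariance is of Ornstein-Uhlenbeck type.

Our Theorem (2.2.1) answers it for every separable Banach class and every sequence of designs and nonsingular covariances. Normality is assumed only for the necessity. The rest of Chapter 2 shows that linear estimators do not always suffice for MASE, and makes the condition explicit for stationary errors on an equally spaced design.

Chapter 3 asks how well one can do when consistency fails. It assumes an equally spaced design, a fixed continuous covariance and a compactly embedded class. Theorem (3.2.1) gives the exact answer in the normal model. The answer can differ completely from (1.2.2): the oracle risk may tend to zero at every $g\in F$ although no estimator has a smaller worst limiting risk than the unsmoothed means.

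### 1.4 Terms and Definitions

**Definition (1.4.1)** A *class* is a separable Banach space $(F,\|\cdot\|)$ of continuous functions on $[0,1]$ such that $\|h\|_\infty\le c\|h\|$ for some constant $c$. It is a *compact class* if its closed unit ball $B$ is relatively compact in $C[0,1]$.

**Definition (1.4.2)** A *target* is a sequence of continuous linear maps $T_n$ from $F$ into separable normed spaces $E_n$. It is *scalar* if $E_n=\mathbb R$, and *bounded* if $\sup_n\|T_n\|<\infty$.

There are three standard targets. The *pointwise* target is $g(x)$ for a fixed $x$. The *averaged* target is $\mathbf g$, with norm $|\cdot|_n$. The *uniform* target is $g$, with norm $\|\cdot\|_\infty$.

**Definition (1.4.3)** An estimator $\hat T_n$ is a measurable function of the data with values in $E_n$. It is *weakly consistent on $F$* if $\|\hat T_n-T_ng\|\to0$ in probability for every $g\in F$. It is *mean-square consistent on $F$* if $E\|\hat T_n-T_ng\|^2\to0$ for every $g\in F$.

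No uniformity in $g$ is required. Scalar targets need not be bounded, so the choice $T_ng=g(x)/b_n$ covers estimation with error $o(b_n)$ for any prescribed rate $b_n$.

### 1.5 A Review of Related Literature

For a fixed continuous covariance, Parzen (1961) identifies the limit of $q_n(g)$ as a reproducing kernel norm, which settles the behavior of the oracle risk. Drygas (1976) treats consistency in finite-dimensional regression. The closest result to ours is that of Li (1984), who characterizes the consistently estimable bounded linear functionals when the errors are independent and the parameter lies in a Hilbert space. In these settings the criterion is pairwise: it is enough that parameters with different targets can be told apart two at a time. Section 3.3 shows that pairwise criteria fail in general Banach spaces.

Donoho (1994) shows that affine estimators of a linear functional are nearly minimax over convex sets. That concerns uniform convergence, which is a stronger demand than ours. For instance, with uncorrelated errors $g(x)$ can be estimated consistently on $C[0,1]$, but in general not uniformly on its unit ball. Brown, Low and Zhao (1997) study the gap between the two notions for rates. Le Cam and Schwartz (1960) give a topological criterion for consistency from independent, identically distributed data, and Evans and Stark (2002) survey consistency in inverse problems. Lev, Peled and Peres (2015) study exact detection and recovery from an infinite record. They show that pairwise conditions are insufficient for general sets of signals, and characterize detection for compact sets through priors. Rates under particular kinds of dependence appear in Hart and Wehrly (1986), Hall and Hart (1990), Cai and Yuan (2011), and Caron, Dedecker and Michel (2021).

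Our condition has a deterministic relative. The inverse of an injective operator on a separable Banach space is regularizable exactly when the range of its adjoint is norming, and this is automatic only in quasi-reflexive spaces (Vinokurov, Petunin and Plichko, 1979; Davis and Lindenstrauss, 1972). That theory suggested the constructions in Section 3.3. The use of Baire category to obtain local uniformity is classical. Lemma (2.1.2) is the duality underlying Donoho (1994), and the minimum distance device in Section 2.2 is due to Yatracos (1985).

## 2. CONSISTENCY UNDER AN ARBITRARY COVARIANCE

### 2.1 Two Preliminary Lemmas

Fix a class $F$ and a dense sequence $g_1,g_2,\dots$ in it. For $a\in\mathbb R^k$ write $g_a=\sum_{j\le k}a_jg_j$, and let $|a|$ be the Euclidean norm.

**Lemma (2.1.1)** Let $\psi_n:F\to\mathbb R$ be positively homogeneous. Suppose that for some $L>0$ and every $g\in F$,

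$$\limsup_{n\to\infty}\ \sup\{\psi_n(h)-L\|h-g\|:\ h\in F,\ q_n(h)\le1\}\le0.\tag{2.1.1}$$

Then there are integers $k_n\to\infty$ such that, with $\delta_n=1/k_n$, the seminorms

$$p_n(h)=\inf\{L\|h-g_a\|+\delta_n|a|:\ a\in\mathbb R^{k_n}\}$$

satisfy $p_n(g)\to0$ for every $g\in F$ and, for all large $n$,

$$\psi_n(h)\le p_n(h)+\delta_nq_n(h)\qquad\text{for all }h\in F.\tag{2.1.2}$$

*Proof:* Call the supremum in (2.1.1) $\Delta_n(g)$. We have $\Delta_n(g)\le\Delta_n(f)+L\|g-f\|$. A finite net therefore gives $\limsup_n\sup_K\Delta_n\le0$ for every compact $K\subset F$. Apply this to $K_k=\{g_a:a\in\mathbb R^k,\ |a|\le1\}$, and let $k_n\to\infty$ so slowly that $\Delta_n\le1/k_n$ on $K_{k_n}$ for large $n$.

Given $h$, $a\in\mathbb R^{k_n}$ and $t>|a|+q_n(h)$, apply this bound to $h/t$ and $a/t$. It gives $\psi_n(h)\le L\|h-g_a\|+\delta_nt$. Minimizing over $t$ and $a$ proves (2.1.2). Finally,

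$$p_n(g)\le L\min_{j\le k_n}\|g-g_j\|+\delta_n\to0.\qquad∎$$

**Lemma (2.1.2)** Let $\ell$ be a linear functional and $p$ a seminorm on $F$, with $|\ell|\le p+\tau q_n$ for some $\tau>0$. Then there is $w\in\mathbb R^n$ such that $\mathrm{Var}(w'\bar y)\le\tau^2$ and $|w'\mathbf g-\ell(g)|\le p(g)$ for all $g\in F$.

*Proof:* On $F\times\mathbb R^n$ consider the seminorm $p(f)+\tau(y'V_n^{-1}y)^{1/2}$. It dominates the functional $(h,\mathbf h)\mapsto\ell(h)$ on the subspace of such pairs. By the Hahn-Banach theorem there is a dominated extension $(f,y)\mapsto\beta(f)+w'y$. Thus $|\ell(g)-w'\mathbf g|=|\beta(g)|\le p(g)$. Taking $f=0$ and $y=V_nw$ gives $w'V_nw\le\tau^2$. ∎

### 2.2 Necessary and Sufficient Conditions

A perturbation $h$ with $q_n(h)\le1$ cannot be detected reliably. The condition below asks that its effect on the target be controlled by its distance from each fixed member of the class, with one constant serving for all members. This is our main result.

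**Theorem (2.2.1)** Consider model (1.1.1), a class $F$, and a target that is scalar or bounded. The following are equivalent.

(i) In the normal model, some estimator is weakly consistent on $F$.

(ii) There is $L>0$ such that, for every $g\in F$,

$$\limsup_{n\to\infty}\ \sup\{\|T_nh\|-L\|h-g\|:\ h\in F,\ q_n(h)\le1\}\le0.\tag{2.2.1}$$

(iii) One estimator is mean-square consistent on $F$ under every error law having the given first two moments.

The estimator in (iii) can be taken linear in each of these cases: (a) the target is scalar; (b) it is the uniform target; (c) the target is bounded, and $F$ and the $E_n$ are Hilbert spaces.

*Proof:* Clearly (iii) implies (i).

*(i) implies (ii).* Define

$$Z_N=\{g\in F:\ P_g(\|\hat T_n-T_ng\|>1)\le\tfrac12\ \text{ for all }n\ge N\}.$$

The normal density is continuous in its mean, so by Fatou's lemma each of these probabilities is lower semicontinuous in $g$. Hence the $Z_N$ are closed. They cover $F$, so by Baire's theorem some $Z_N$ contains a ball, with center $f_0$ and radius $r$, say. Put $L=4/r$.

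Suppose that (2.2.1) fails at $g$. Along a subsequence there are then $h_n\in F$ and a fixed $\eta>0$ with

$$q_n(h_n)\le1,\qquad\|T_nh_n\|\ge L\|h_n-g\|+\eta .$$

Let $t_n=3/\|T_nh_n\|\le3/\eta$, and pass to a further subsequence on which $t_n\to t$. Set

$$f=f_0+tg,\qquad f_n=f-t_nh_n .$$

Then

$$\|f_n-f_0\|\le t_n\|h_n-g\|+|t-t_n|\,\|g\|\le 3r/4+o(1),$$

so eventually $f_n\in Z_N$. The event $A_n=\{\|\hat T_n-T_nf_n\|\le1\}$ therefore has $P_{f_n}(A_n)\ge1/2$ for large $n$. On the other hand $\|T_nf-T_nf_n\|=3$, so consistency at the fixed function $f$ gives $P_f(A_n)\to0$.

The likelihood ratio $dP_{f_n}/dP_f$ has second moment $\exp\{q_n(f_n-f)^2\}$ under $P_f$. By the Cauchy-Schwarz inequality,

$$P_{f_n}(A_n)^2\le e^{9/\eta^2}P_f(A_n)\to0,$$

which is a contradiction.

*(ii) implies (iii).* Lemma (2.1.1) gives, for large $n$,

$$\|T_nh\|\le p_n(h)+\delta_nq_n(h),\qquad h\in F.\tag{2.2.2}$$

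For a scalar target, Lemma (2.1.2) now supplies a linear estimator with mean squared error at most $p_n(g)^2+\delta_n^2\to0$. This also proves (a).

For a bounded target, let $J=\lceil\delta_n^{-1/2}\rceil$ and $z_i=T_ng_i$ for $i\le J$. Density and boundedness give

$$\beta_n(g):=\min_{i\le J}\|z_i-T_ng\|\to0 .$$

For $i,j\le J$ choose a functional $\lambda_{ij}$ on $E_n$, of norm at most one, with $\lambda_{ij}(z_i-z_j)=\|z_i-z_j\|$. By (2.2.2) and Lemma (2.1.2) there are linear statistics $X_{ij}$ such that $D=\max_{i,j}|X_{ij}-\lambda_{ij}(T_ng)|$ satisfies

$$ED^2\le2p_n(g)^2+2J^2\delta_n^2\to0 .$$

Let $l$ be the first index minimizing $S(l)=\max_{i,j}|X_{ij}-\lambda_{ij}(z_l)|$, and take $\hat T_n=z_l$. For every $i\le J$,

$$\|z_l-z_i\|\le S(l)+S(i)\le2S(i)\le2D+2\|z_i-T_ng\|.$$

Hence $\|\hat T_n-T_ng\|\le2D+3\beta_n(g)$, and (iii) follows.

*Case (b).* Use Lemma (2.1.2) to estimate $g(j/J)$ for $0\le j\le J$, and interpolate linearly. The uniform error is at most $\omega_g(1/J)+D$, where $\omega_g$ is the modulus of continuity and $D$ is the largest error at a knot. Here $ED^2\le2p_n(g)^2+2(J+1)\delta_n^2\to0$.

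*Case (c).* Give $F\times\mathbb R^{k_n}\times\mathbb R^n$ the Hilbert norm whose square is

$$L^2\|f\|^2+\delta_n^2|a|^2+\delta_n^2\,y'V_n^{-1}y .$$

The triples $(h-g_a,a,\mathbf h)$ form a closed subspace. By (2.2.2), the map sending such a triple to $T_nh$ has norm at most $\sqrt3$. Let $U$ be its composition with the orthogonal projection onto that subspace, and put $Wy=U(0,0,y)$.

For every $a$ we have $T_ng-W\mathbf g=U(g-g_a,a,0)$, so $\|T_ng-W\mathbf g\|\le\sqrt3\,p_n(g)$. Also $\|WV_n^{1/2}\|\le\sqrt3\,\delta_n$. If $\Pi$ is the orthogonal projection onto the span of $z_1,\dots,z_J$, then

$$E\|\Pi W\bar y-T_ng\|^2\le\big(\sqrt3\,p_n(g)+\beta_n(g)\big)^2+3J\delta_n^2\to0.\qquad∎$$

To recover the setting of HWH, let $F$ be the line spanned by $g\ne0$, with the equally spaced design and the averaged target. If $q_n(g)\to\infty$, then (2.2.1) holds. If $q_n(g)\le K$ along a subsequence, then (2.2.1) fails at $g/K$. Thus (ii) reduces to $M_n(g)\to0$.

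Case (a) has a consequence for rates. If any estimator of $g(x)$ has error $o_p(b_n)$ throughout $F$ in the normal model, then a linear one has mean squared error $o(b_n^2)$ throughout $F$.

For linear estimation at a point, nothing is lost by restricting attention to Banach classes.

**Corollary (2.2.1)** Let $G$ be any nonempty subset of $C[0,1]$. Some linear estimator of $g(x)$ is mean-square consistent on $G$ if and only if $G$ lies in a class satisfying (ii) for the pointwise target.

*Proof:* Sufficiency is case (a). Conversely, let $w_n'\bar y$ be mean-square consistent on $G$, so that its variance tends to zero. The continuous $g$ with $w_n'\mathbf g\to g(x)$ form a class under the norm $\|g\|_\infty+\sup_n|w_n'\mathbf g-g(x)|$, because they embed isometrically as a closed subspace of $C[0,1]\times c_0$. This class contains $G$ and satisfies (iii). ∎

### 2.3 Linear Estimators and Mean Averaged Squared Error

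The Hilbert assumption on $F$ in case (c) cannot simply be dropped. We use the little Grothendieck inequality (see Pisier, 2012, Section 5). If $W$ maps $\mathbb R^n$ linearly into a Hilbert space and $\|Wy\|\le K\max_i|y(i)|$ for all $y$, then for any $y_1,\dots,y_k$,

$$\sum_j\|Wy_j\|^2\le\frac\pi2K^2\max_i\sum_jy_j(i)^2.\tag{2.3.1}$$

**Theorem (2.3.1)** Let $m=1$ and let the design be equally spaced. There are nonsingular $\Sigma_n$, with uniformly bounded diagonal entries, for which some estimator has MASE tending to zero at every $g\in C[0,1]$, but no linear estimator does.

*Proof:* For $n\ge25$ let $k=\lfloor\log_5\sqrt n\rfloor$. Take a $\frac12$-net $v_1,\dots,v_N$ of the unit sphere of $\mathbb R^k$ with $N\le5^k\le\sqrt n$. Then $\max_i|a'v_i|\ge|a|/2$ for all $a$.

For $j\le k$ let $\phi_j$ be the vector of values of $\sqrt2\cos(2\pi jx)$. These vectors are orthonormal for $|\cdot|_n$. Let $\chi_j\in\mathbb R^n$ have $(i+1)$st entry $v_i(j)$ for $1\le i\le N$, and all other entries zero. Let $\Sigma_n$ be the covariance of

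$$\epsilon=\sum_{j\le k}\theta_j(\phi_j+\chi_j)+\xi/n,$$

where the $\theta_j\sim N(0,4^{-j})$ and $\xi\sim N(0,I)$ are independent. Its diagonal entries are less than 3.

Write $Y_i$ for the observations, and put $D=\max_{i\le N}|Y_{i+1}-Y_1-\theta'v_i|$. Then

$$D\le\omega_g(n^{-1/2})+9n^{-1/2}\sum_jj|\theta_j|+2\max_i|\xi_i|/n,$$

so $ED^2\to0$. Let $\hat\theta$ be the shortest vector $a$ minimizing $\max_{i\le N}|Y_{i+1}-Y_1-a'v_i|$. The net property gives $|\hat\theta-\theta|\le4D$. The estimator $Y-\sum_j\hat\theta_j(\phi_j+\chi_j)$ therefore has error at most $8D+|\xi|_n/n$, and is consistent. By Theorem (2.2.1), mean-square consistency is then possible under every error law with this covariance.

Now suppose that $W_nY$ has MASE tending to zero for all continuous $g$. Every vector is interpolated by a continuous function with the same maximum norm. The uniform boundedness principle thus gives $|W_ny|_n\le K\max_i|y(i)|$, with $K$ free of $n$.

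For fixed $j$, the vanishing of the bias gives $|W_n\phi_j-\phi_j|_n\to0$, and the vanishing of the variance gives $|W_n(\phi_j+\chi_j)|_n\to0$. Hence $|W_n\chi_j|_n\to1$ for each $j$. But (2.3.1) gives $\sum_{j\le k}|W_n\chi_j|_n^2\le\pi K^2/2$. Since $k\to\infty$, this is impossible. ∎

### 2.4 Results for Stationary Correlation

In this section the design is equally spaced and $\Sigma_n=\sigma^2\Gamma_n$, where $\Gamma_n$ is a nonsingular correlation matrix with entries $\gamma_n(i-j)$. Both $\gamma_n$ and $m$ may depend on $n$. Let $e_{n1}$ be the largest eigenvalue of $\Gamma_n$, and define

$$S_n=\frac1{mn}\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)^2\gamma_n(k).\tag{2.4.1}$$

**Theorem (2.4.1)** In this setting, let $F=C^\nu[0,1]$ for an integer $\nu\ge0$, and take any of the three standard targets. The conditions of Theorem (2.2.1) hold if and only if $S_n\to0$, and a linear estimator is then consistent. If all $\gamma_n(k)\ge0$, this is equivalent to $mn/e_{n1}\to\infty$.

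*Proof:* By the Carathéodory-Toeplitz theorem (Grenander and Szegő, 1958), there is a probability measure $\mu_n$ on $[0,\pi n]$ with $\gamma_n(k)=\int\cos(k\omega/n)\,d\mu_n(\omega)$ for $|k|<n$. Thus $S_n=m^{-1}\int\kappa_n\,d\mu_n$, where

$$\kappa_n(\omega)=n^{-1}\sum_{|k|<n}(1-|k|/n)^2\cos(k\omega/n).$$

The weights are the square of a positive definite sequence, so $\kappa_n\ge0$. For $0<\omega\le\pi n$ and any $l$,

$$\Big|\sum_{k=0}^{l-1}e^{ik\omega/n}\Big|\le\pi n/\omega,\tag{2.4.2}$$

and summation by parts gives $\kappa_n(\omega)\le2\pi/\omega$. On bounded sets $\kappa_n$ converges uniformly to the continuous positive function $4(\omega-\sin\omega)/\omega^3$. Therefore $S_n\to0$ if and only if

$$\mu_n[0,A]/m\to0\qquad\text{for every }A>0.\tag{2.4.3}$$

Assume (2.4.3). For an integer $J$, estimate each $g(j/J)$ by the average of $\bar y$ over the $\lceil n/J\rceil$ nearest design points, and interpolate linearly. By (2.4.2), each average has variance at most

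$$(\sigma^2/m)\{\mu_n[0,A]+(\pi J/A)^2\}$$

for every $A$. So the sum of the $J+1$ variances tends to zero for fixed $J$, and hence also for some sequence $J_n\to\infty$. The bias is everywhere at most $\omega_g(2/J_n+1/n)$. This gives mean-square consistency for the uniform target, and hence for the other two.

If (2.4.3) fails, then $\mu_n[0,A]/m\ge\eta>0$ along a subsequence, for some $A$. Put

$$h_n(t)=\sigma m^{-1/2}\int_{[0,A]}\cos\{\omega(t-x)\}\,d\mu_n(\omega).$$

The Cauchy-Schwarz inequality gives $(w'\mathbf h_n)^2\le w'V_nw$ for every $w$, so $q_n(h_n)\le1$. Moreover $h_n(x)\ge\sigma\eta$, and $|h_n^{(j)}|\le\sigma A^j$ for all $j$. A further subsequence thus converges in $C^\nu$ to some $g$ with $g(x)>0$. Condition (2.2.1) fails at this $g$, for all three targets and every $L$.

Finally, if $\gamma_n\ge0$, then for $0<\eta<1$,

$$S_n\le\frac{\mathbf 1'\Gamma_n\mathbf 1}{mn^2}\le\frac{e_{n1}}{mn}\le\frac1{mn}\sum_{|k|<n}\gamma_n(k)\le\frac{S_n}{\eta^2}+2\eta.\qquad∎$$

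HWH (Theorem 2.3.1) showed that $n/e_{n1}\to\infty$ suffices for the oracle risk to vanish. In their Section 2.5 they conjectured that, if $\gamma_n(k)=\gamma(k/n)$ for one fixed correlation function $\gamma$, this condition holds only for uncorrelated errors.

**Theorem (2.4.2)** Suppose that $\gamma_n(k)=\gamma(k/n)$. If $n/e_{n1}\to\infty$, then $\gamma$ vanishes at each of its continuity points in $(0,1)$. The conjecture is thus true for $\gamma$ continuous on $(0,1)$. It is false in general.

*Proof:* If $\gamma$ is nonzero at such a point, then $\mathrm{tr}\,\Gamma_n^2\ge\eta n^2$ for some $\eta>0$ and all large $n$. Since $\mathrm{tr}\,\Gamma_n^2\le ne_{n1}$, the first claim follows.

For a counterexample take Thomae's function: $\gamma(u)=1/b$ if $u$ is rational with reduced denominator $b$, and $\gamma(u)=0$ otherwise. With $\varphi$ denoting Euler's function,

$$\gamma(k/n)=\gcd(k,n)/n=n^{-1}\sum_{b\mid n}\varphi(b)\,I\{b\mid k\}.$$

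Indicators of subgroups are positive definite. Hence $\gamma$ is positive definite on the rationals, and so on the line, since it vanishes between distinct cosets of the rationals. The term $b=n$ makes $\Gamma_n$ nonsingular. Every entry of $\Gamma_n$ is positive, and every row sums to $\sum_{b\mid n}\varphi(b)/b\le2\sqrt n$. Thus $n/e_{n1}\ge\sqrt n/2$. ∎

## 3. LIMITING RISK UNDER A FIXED COVARIANCE FUNCTION

### 3.1 A Continuous Form of the Condition

Throughout this chapter the design is equally spaced, $F$ is a compact class, and the nonsingular matrices $V_n$ have entries $R(x_{ni},x_{nj})$ for a fixed continuous covariance function $R$. Let $H$ be the reproducing kernel Hilbert space of $R$. We use two standard facts (Parzen, 1961). The closed unit ball of $H$ is compact in $C[0,1]$. Also, $q_n(h)$ is the least $H$-norm of a function agreeing with $h$ at the design points; in particular $q_n(h)\le\|h\|_H$ on $H$.

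Let $\bar B$ be the closure of $B$ in $C[0,1]$, and define

$$d(h)=\inf\{s>0:\ h\in F+s\bar B\}.\tag{3.1.1}$$

This is a seminorm, possibly infinite, which vanishes on $F$.

**Lemma (3.1.1)** The following hold along any subsequence.

(a) If continuous functions $h_n$ converge uniformly to $h$ and $q_n(h_n)\to q<\infty$, then $h\in H$ and $\|h\|_H\le q$.

(b) Let $g,h_n\in F$ satisfy $q_n(h_n)\le1$ and $2c\|h_n-g\|\le\|h_n\|_\infty$. Then a further subsequence converges uniformly to some $h\in H$, with $\|h\|_H\le\lim q_n(h_n)$ and $d(h)\le\lim\|h_n-g\|<\infty$.

*Proof:* In (a), the minimum norm interpolants of the $h_n$ have a uniformly convergent subsequence, whose limit has $H$-norm at most $q$. The design becomes dense, so this limit is $h$.

In (b), the inequality $\|h_n\|_\infty\le c\|h_n-g\|+c\|g\|$ gives $\|h_n-g\|\le\|g\|$. Since $F$ is a compact class, we may assume that $h_n\to h$ uniformly and that both numerical limits exist. Then $h-g\in s\bar B$ for every $s>\lim\|h_n-g\|$, and (a) applies. ∎

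By (1.2.2) and part (a),

$$M_n(g)\to0\ \text{ for all }g\in F\quad\Longleftrightarrow\quad F\cap H=\{0\}.\tag{3.1.2}$$

For genuine estimators, $F$ and $H$ must be separated in a quantitative sense. Let $\Lambda(h)$ stand for $|h(x)|$, $(\int h^2)^{1/2}$ or $\|h\|_\infty$, according as the target is pointwise, averaged or uniform.

**Theorem (3.1.1)** Under the assumptions of this chapter, the conditions of Theorem (2.2.1) hold for a standard target if and only if, for some $L>0$,

$$\Lambda(h)\le L\,d(h)\qquad\text{for all }h\in H.\tag{3.1.3}$$

*Proof:* Note that $\|T_nh_n\|\to\Lambda(h)$ whenever $h_n\to h$ uniformly.

Assume (3.1.3), where we may take $L\ge2c$. If (2.2.1) failed, Lemma (3.1.1)(b) would give $h\in H$ with $\Lambda(h)>L\,d(h)$.

Conversely, assume (2.2.1), and let $\|h\|_H<1$ and $d(h)<s$. Write $h=g+sb$ with $g\in F$ and $b\in\bar B$. Choose $b_n\in B$ tending uniformly to $b$ so fast that $q_n(g+sb_n)\le1$. Then (2.2.1) gives $\Lambda(h)\le Ls$, and (3.1.3) follows by homogeneity. ∎

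### 3.2 The Exact Limiting Risk

Define

$$H_0=\{h\in H:\ \text{there are }h_j\in H\text{ with }\|h_j-h\|_H\to0\text{ and }d(h_j)\to0\}.\tag{3.2.1}$$

This is a closed subspace of $H$ containing $F\cap H$. Let $\Pi_0$ be the orthogonal projection onto $H_0$, and let $R_0$ be the reproducing kernel of $H_0$. Then $R_0(x,x)=\|\Pi_0R(x,\cdot)\|_H^2$ is continuous, and it equals $\sum_je_j(x)^2$ for any orthonormal basis $(e_j)$ of $H_0$.

Members of $H_0$ need not belong to $F$, so we cannot simply place a prior on them. The next lemma supplies a substitute.

**Lemma (3.2.1)** Let $Z_1\subset Z_2\subset\cdots$ be closed subsets of $C[0,1]$ whose union contains $F$. Let $u_0,\dots,u_J\in H_0$, with $J\ge1$, and let $\eta>0$. Then there exist $N$, $f\in C[0,1]$ and $u_0',\dots,u_J'\in H$ such that

$$\|u_i'-u_i\|_H\le\eta,\qquad f+u_i'\in Z_N,\qquad i=0,\dots,J.$$

*Proof:* Call $z\in F$ *regular*, with radius $r>0$, if $z+rB\subset Z_N$ for some $N$. Since $Z_N$ is closed, it then contains $z+r\bar B$. By Baire's theorem the regular points are dense in $F$.

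We choose regular points $z_i$, with radii $r_i$, in succession. The point $z_0$ is arbitrary. At step $i\ge1$ put $s_i=\min(r_0,\dots,r_{i-1})/J$. Since $u_i-u_{i-1}\in H_0$, there is $h_i\in H$ with

$$\|h_i-(u_i-u_{i-1})\|_H\le\eta/J,\qquad d(h_i)<s_i/2 .$$

Thus $h_i-a_i\in(s_i/2)\bar B$ for some $a_i\in F$. Take $z_i$ regular with $\|z_i-z_{i-1}-a_i\|\le s_i/2$. Then

$$b_i:=h_i-(z_i-z_{i-1})\in s_i\bar B .$$

After the last step, set $f_i=z_i-\sum_{l>i}b_l$. Because $s_l\le r_i/J$ for $l>i$, we have $f_i\in z_i+r_i\bar B$. So all the $f_i$ lie in one $Z_N$. Furthermore $f_i-f_{i-1}=h_i$. The lemma follows with $f=f_0-u_0$ and $u_i'=u_0+h_1+\dots+h_i$. ∎

**Theorem (3.2.1)** Under the assumptions of this chapter, in the normal model,

$$\inf_{(\hat g_n)}\ \sup_{g\in F}\ \limsup_{n\to\infty}E[\hat g_n(x)-g(x)]^2=R_0(x,x),\qquad 0\le x\le1,\tag{3.2.2}$$

$$\inf_{(\hat g_n)}\ \sup_{g\in F}\ \limsup_{n\to\infty}E|\hat g_n-g|_n^2=\int_0^1R_0(x,x)\,dx,\tag{3.2.3}$$

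where the infima are over all sequences of estimators. Both values are approached by linear estimators, under every error law with the given first two moments.

The limit is taken before the supremum, so the lower bounds are stronger than minimax bounds of the usual kind.

*Proof:* *Upper bounds.* Fix $\eta>0$. We claim that for some $L\ge2c$,

$$\|h-\Pi_0h\|_\infty\le\eta\|h\|_H+L\,d(h),\qquad h\in H.\tag{3.2.4}$$

Otherwise there are $h_j$ with $\|h_j\|_H=1$ and $\|h_j-\Pi_0h_j\|_\infty>\eta+j\,d(h_j)$. The left side is bounded, so $d(h_j)\to0$. Along a subsequence, $h_j$ converges weakly in $H$ to some $h$. By Mazur's lemma, convex combinations of its tails converge to $h$ in norm, so $h\in H_0$. Hence $h_j-\Pi_0h_j\to0$ weakly in $H$, and therefore uniformly. This contradiction proves the claim.

Put $\tau(x)=R_0(x,x)^{1/2}+\eta$. By (3.2.4),

$$|h(x)|\le\tau(x)\|h\|_H+L\,d(h),\qquad h\in H,\quad 0\le x\le1.\tag{3.2.5}$$

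The functions $\psi_n(h)=\sup_x\{|h(x)|-\tau(x)q_n(h)\}$ satisfy (2.1.1), since otherwise Lemma (3.1.1)(b) would produce an $h$ violating (3.2.5). Lemma (2.1.1) then gives

$$|h(x)|\le p_n(h)+(\tau(x)+\delta_n)\,q_n(h)$$

for all $h\in F$, all $x$, and large $n$. By Lemma (2.1.2), at each $x$ there is a linear estimator with mean squared error at most $p_n(g)^2+(\tau(x)+\delta_n)^2$. Letting $n\to\infty$ and then $\eta\to0$ proves both upper bounds.

*Lower bounds.* Let $T_n$ be the pointwise or the averaged target. Suppose that an estimator has limiting upper risk less than $v$ at every $g\in F$. Its risk is defined for every continuous regression function, and is lower semicontinuous on $C[0,1]$ by Fatou's lemma. Hence Lemma (3.2.1) applies to

$$Z_N=\{f\in C[0,1]:\ E_f\|\hat T_n-T_nf\|^2\le v\ \text{ for all }n\ge N\}.$$

We may assume $H_0\ne\{0\}$. Consider the random regression function $u=\sum_{j\le k}\theta_je_j$, where the $\theta_j$ are independent with density $a^{-1}\cos^2(\pi\theta/2a)$ on $[-a,a]$. This density has Fisher information $\pi^2/a^2$. The information matrix $G_n$ of the data satisfies $G_n\le I$, because $q_n\le\|\cdot\|_H$. The Van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) states that every estimator $\hat\theta$ obeys

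$$E(\hat\theta-\theta)(\hat\theta-\theta)'\ge(G_n+\pi^2a^{-2}I)^{-1}.$$

Applied to the posterior mean, it shows that the Bayes risk $\mathcal B_n$ for estimating $T_nu$ satisfies

$$\mathcal B_n\ge(1+\pi^2/a^2)^{-1}\sum_{j\le k}\|T_ne_j\|^2.\tag{3.2.6}$$

Next let $0<\eta<1$. Take a finite $\eta$-net $u_0,\dots,u_J$ of the range of $u$ in $H_0$, and apply Lemma (3.2.1). Define $u'=u_i'$, where $u_i$ is the first net point nearest to $u$. Then $\|u'-u\|_H\le2\eta$ and $f+u'\in Z_N$. The fixed function $f$ can be added to the data and subtracted from the estimate. So for $n\ge N$ the Bayes risk for the prior $u'$ is at most $v$.

Now use the Bayes rule for $u'$ when the regression function is $u$. This rule takes values in the convex hull of the $T_nu_i'$. Its loss is therefore bounded, and changes by $O(\eta)$ when $T_nu'$ is replaced by $T_nu$, with constants depending only on $k$, $a$ and $R$. Given $u$, the two laws of the data differ in total variation by at most $q_n(u-u')/2\le\eta$. Hence $\mathcal B_n\le v+O(\eta)$ for $n\ge N$, and so $\limsup_n\mathcal B_n\le v$.

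In (3.2.6) let $n\to\infty$, then $a\to\infty$, and then let $k$ increase to $\dim H_0$. We obtain $v\ge\sum_j\Lambda(e_j)^2$, which is the right side of (3.2.2) or (3.2.3). ∎

### 3.3 The Ornstein-Uhlenbeck Case

Here $R(x,t)=(\sigma^2/m)\rho^{|x-t|}$, and $H$ consists of the absolutely continuous functions with square integrable derivative (Parzen, 1961). In particular, $H$ contains the constants, and its members have bounded variation.

Call a countable family of continuous functions *rough* if its members are supported on disjoint closed intervals, each has unbounded variation, and their maximum norms are summable. A series in a rough family with bounded coefficients belongs to $H$ only if every coefficient is zero.

**Theorem (3.3.1)** In the Ornstein-Uhlenbeck model there is a compact class $F$ such that $M_n(g)\to0$ for every $g\in F$, while (3.2.2), at every $x$, and (3.2.3) both equal $\sigma^2/m$.

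*Proof:* Let $\{w_{jk}:j\ge1,\ k\ge0\}$ be rough. Let $u_1,u_2,\dots$ list an orthonormal basis of $H$, with each element repeated infinitely often. Define

$$f_{j0}=u_j+w_{j0}/j,\qquad f_{jk}=w_{j0}+w_{jk}\quad(k\ge1).$$

Let $F$ consist of the sums $\sum a_{jk}f_{jk}$ with $\sum|a_{jk}|<\infty$, and take $\sum|a_{jk}|$ as the norm.

Suppose that such a sum lies in $H$. Subtracting $\sum_ja_{j0}u_j\in H$ leaves a series in the rough family. Its coefficients vanish, which gives first $a_{jk}=0$ for $k\ge1$ and then $a_{j0}=0$. Thus the norm is well defined and $F\cap H=\{0\}$. The $f_{jk}$ form a relatively compact subset of $C[0,1]$, so $F$ is a compact class. By (3.1.2), the oracle risk tends to zero on $F$.

However, $w_{j0}=\lim_kf_{jk}$ belongs to $\bar B$, so $d(u_j)\le1/j$. Every basis element therefore has $d=0$. Hence $H_0=H$ and $R_0(x,x)=\sigma^2/m$. ∎

Finally we identify the spaces in which the oracle criterion can be trusted. A Banach space is *quasi-reflexive* if it has finite codimension in its second dual.

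**Theorem (3.3.2)** Consider the normal Ornstein-Uhlenbeck model, a standard target, and a separable Banach space $X$. The following are equivalent.

(i) Every compact class isomorphic to $X$ on which the oracle risk tends to zero admits a weakly consistent estimator.

(ii) $X$ is quasi-reflexive.

The implication from (ii) to (i) holds for every covariance $R$ allowed in this chapter.

*Proof:* Write $F=KX$, where $K:X\to C[0,1]$ is compact and injective, and give $F$ the norm of $X$. By compactness and Goldstine's theorem, $K^{**}$ maps the closed unit ball of $X^{**}$ onto $\bar B$. Hence $d(h)$ is finite only when $h=K^{**}z$ for some $z$, and it then equals the distance from $z$ to $X+\ker K^{**}$.

Assume (ii) and $F\cap H=\{0\}$. The space $X+\ker K^{**}$ is closed, since it contains a closed subspace of finite codimension. So $d(h)=0$ only for $h\in F$. It follows that $\{h\in H:d(h)<\infty\}$ is a finite-dimensional space on which $d$ is a norm. This gives (3.1.3).

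Now suppose that (ii) fails. By Davis and Lindenstrauss (1972), $X^*$ has a total nonnorming subspace $M$. That is, $M$ separates points, but there are $z_j\in X$ with $\|z_j\|\to\infty$ and $|\lambda(z_j)|\le\|\lambda\|$ for all $\lambda\in M$. Since $X$ is separable, some sequence $(\lambda_k)$ in the unit ball of $M$ separates points. By uniform boundedness, $\ell(z_j)$ is unbounded for some $\ell\in X^*$. With $(w_k)$ rough, define

$$Kz=\ell(z)+\sum_k\lambda_k(z)w_k .$$

This operator is compact, and $Kz\in H$ only if $z=0$. So $F=KX$ is a compact class satisfying (3.1.2).

By the Hahn-Banach theorem there are $y_j$ in the unit ball of $X^{**}$ that agree with $z_j$ on $M$. Then $Kz_j-K^{**}y_j$ is the constant function $\ell(z_j)-y_j(\ell)$. These constants are unbounded, lie in $H$, and have $d\le1$. Thus (3.1.3) fails. ∎

### 3.4 Summary

We close with the following remarks.

(1) On a separable Banach class, with known nonsingular covariances, condition (2.2.1) decides consistency for all scalar or bounded targets in the normal model. It is sufficient under any error law.

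(2) In that setting, linear estimators suffice at a point and in the uniform norm. For MASE they suffice on Hilbert classes, and on $C^\nu[0,1]$ under the stationary model of Section 2.4, but not in general.

(3) Under the assumptions of Chapter 3, the best limiting risk in the normal model is given by the kernel of $H_0$. This space can be all of $H$ even when $F\cap H=\{0\}$.

(4) We have not treated unknown covariances, or nonlinear estimators on sets that are not separable Banach spaces. The general constructions of Section 2.2 prove existence and are not offered as computing procedures.
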